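\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label={\rm(\roman*)}}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Partly Smooth Operators as Continuous Perturbations\\ of Subdifferentials}
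\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard examples of partly smooth set-valued operators are sums of a subdifferential and a single-valued map. We ask whether this structure is forced. We prove that a maximally monotone operator $A$ has the form $\partial f+B$, with $B$ continuous, on an open subset of its domain if and only if its circulation around small triangles is negligible compared with their perimeter. Partial smoothness guarantees this condition at $\bar x$ exactly when the set $A(\bar x)$ has no proper face of dimension two or more. In particular, the answer is positive for active manifolds of codimension at most two, and an explicit semialgebraic operator shows that it is negative in codimension three. In the plane, every maximally monotone operator has such a decomposition, with $f$ convex, near each interior point of its domain. In $\R^3$ a decomposition can exist although $f$ cannot be chosen convex, or even weakly convex.
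\end{abstract}

\section{Introduction}

Many functions in optimization are smooth along a manifold and sharp across it. Lewis \cite{Le} formalized this structure as ``partial smoothness'', which explains why algorithms identify active constraints, supports and ranks \cite{HL,DL}. Since identification involves only the subdifferential, the concept has been extended to set-valued operators. This was done in \cite{LLT} through a constant rank property near one point of the graph, and by Qin and Liang \cite{QL} through conditions on the whole set $A(x)$.

Qin and Liang observe that the subdifferential of a partly smooth function is a partly smooth operator, and that it remains so when a smooth map is added. All their examples, including the primal--dual and variational inequality operators, are subdifferentials up to such a map. This suggests a converse question. \emph{Given a partly smooth monotone operator $A$, are there a function $f$ and a continuous single-valued map $B$ such that}
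\begin{equation}\label{eq:split}
A=\partial f+B\;?
\end{equation}
When \eqref{eq:split} holds we say that $A$ \emph{splits}. All the set-valued behavior of $A$, including its active manifolds, is then carried by a function.

We have not found this question in the literature, but three lines of work are close to it. First, Asplund's decomposition \cite{As,BW}, revisited in \cite{LRY,Sh}, writes a monotone operator as a convex subdifferential plus an acyclic monotone operator. It says nothing about continuity of the remainder. Second, the case $B=0$ is understood through cyclic monotonicity \cite[Theorem 12.25]{RW} and cyclic submonotonicity \cite{DGP}. Archer and Kleinberg \cite{AK} showed that, for a monotone map on a convex set, it suffices that the circulation around small triangles vanishes. Third, exterior derivatives of continuous forms are characterized by an inequality tested against all normal currents \cite{DMP}, and every planar $L^2$ function is locally the curl of a continuous field \cite{BB}. These last results do not use monotonicity and give no convexity.

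\paragraph{Contribution}
We answer the question in every dimension.
\begin{enumerate}
\item Theorems \ref{thm:local} and \ref{thm:split} show that $A$ splits if and only if its circulation around small triangles is $o(\text{perimeter})$. The function $f$ is then unique up to a $C^1$ function, and it inherits partial smoothness from $A$. The main step, Proposition \ref{prop:key}, is a stable form of the criterion of \cite{AK}.
\item Theorem \ref{thm:faces} determines the sets $A(\bar x)$ for which the triangle condition is automatic, both with and without partial smoothness. Partial smoothness suffices in codimension two and does not suffice in codimension three.
\item Theorem \ref{thm:plane} shows that in the plane one can take $f$ convex and $-B$ monotone. Theorem \ref{thm:nonconvex} shows that convexity of $f$ can be impossible in $\R^3$, even for a monotone operator that splits.
\end{enumerate}

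\paragraph{Paper organization}
Section \ref{sec:pre} collects preliminaries. Section \ref{sec:criterion} proves the criterion, and Section \ref{sec:ps} applies it to partly smooth operators. Section \ref{sec:convex} treats convexity.

\section{Notations and preliminaries}\label{sec:pre}

Throughout, $\Omega\subset\R^n$ is open, $\BB_r(x)$ is a closed ball and $\BB=\BB_1(0)$. We write $P_V$ for the orthogonal projector onto a subspace $V$, $d_H$ for the Hausdorff distance, and $J$ for the rotation of $\R^2$ by $\pi/2$. For a compact convex set $K$, we denote by $\Lin K$ the subspace parallel to its affine hull, by $N_K$ its normal cone and by $\sigma_K$ its support function. The face exposed by $h$ is $K_h=\partial\sigma_K(h)$. Tangent and normal spaces of a manifold are $T_\M$ and $N_\M$.

In \eqref{eq:split}, $f$ is locally Lipschitz and $\partial f$ is the Clarke subdifferential \cite{Cl}. Allowing lower semicontinuous functions and limiting subdifferentials would change nothing, since our operators are locally bounded and convex-valued \cite[Theorem 9.13]{RW}.

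\subsection{Submonotone operators}

It is convenient to work in a class that is stable under continuous perturbations.

\begin{definition}
An operator $A:\Omega\rightrightarrows\R^n$ is \emph{submonotone} if it is upper semicontinuous with nonempty compact convex values and, for each $\delta>0$, every point of $\Omega$ has a neighborhood on which
\[
\ip{u-v}{x-y}\ge-\delta\norm{x-y},\qquad u\in A(x),\ v\in A(y).
\]
\end{definition}

The inequality is the strict submonotonicity of Spingarn \cite{Sp}. He proved that $\partial f$ satisfies it if and only if $f$ is lower-$C^1$, that is, locally a maximum of a compactly parametrized family of $C^1$ functions. Such functions are Clarke regular \cite[Theorem 10.31]{RW}. A maximally monotone operator is submonotone on the interior of its domain. Conversely, a monotone upper semicontinuous operator with nonempty compact convex values on $\R^n$ is maximally monotone.

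\begin{lemma}\label{lem:basic}
Let $A$ be submonotone on $\Omega$.
\begin{enumerate}
\item For $[x,y]\subset\Omega$, the interval $I(t)=\ip{A(x+t(y-x))}{y-x}$ is a single point for all but countably many $t\in[0,1]$. Moreover, $A$ is single-valued almost everywhere.
\item Let $\eps\ge0$. If $\partial f\subset A+\eps\BB$ on an open set, then $d_H(A(x),\partial f(x))\le\eps$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $I(t_j)$ has length at least $\eps>0$ along a strictly increasing sequence. For large $j$, submonotonicity gives $\min I(t_{j+1})\ge\max I(t_j)-\eps/2\ge\min I(t_j)+\eps/2$, which contradicts boundedness. Decreasing sequences are excluded likewise. The second claim follows from Fubini's theorem in each coordinate direction.

(ii) Let $u\in A(x)$, $\norm h=1$ and $v_t\in\partial f(x+th)$. Then $\ip{v_t}{h}\ge\ip uh-\eps-o(1)$ as $t\downarrow0$. Cluster points of $v_t$ lie in $\partial f(x)$, so $\sigma_{A(x)}(h)\le\sigma_{\partial f(x)}(h)+\eps$.
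\end{proof}

\subsection{Partial smoothness}

\begin{definition}[{\cite[Section 3.2]{QL}}]\label{def:ps}
Let $\M$ be a $C^1$ manifold around $\bar x\in\M$. An upper semicontinuous operator $A$ is \emph{partly smooth} at $\bar x$ relative to $\M$ if
\begin{enumerate}
\item ({\bf Regularity}) its values near $\bar x$ are nonempty, closed and convex;
\item ({\bf Sharpness}) $\Lin A(\bar x)=N_\M(\bar x)$, and $P_{T_\M(x)}A(x)$ is single-valued and continuous for $x\in\M$ near $\bar x$;
\item ({\bf Continuity}) its restriction to $\M$ is continuous near $\bar x$.
\end{enumerate}
\end{definition}

Regularity places $\bar x$ in the interior of the domain. Hence a monotone operator satisfying Definition \ref{def:ps} is submonotone near $\bar x$. A Clarke regular locally Lipschitz function $f$ is \emph{$C^1$-partly smooth} at $\bar x$ if $f|_\M$ is $C^1$ near $\bar x$, $\Lin\partial f(\bar x)=N_\M(\bar x)$, and $\partial f|_\M$ is continuous at $\bar x$.

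\begin{remark}
One cannot ask for a Lipschitz $B$ in \eqref{eq:split}. The planar map $\norm x^{-1/2}(x+Jx)$ is monotone and continuous, hence partly smooth relative to $\R^2$, and its curl is unbounded.
\end{remark}

\subsection{Circulation and blow-ups}

For a locally bounded Borel map $a$, put
\[
\theta(x,y)=\int_0^1\ip{a(x+t(y-x))}{y-x}\,dt .
\]
For a polygonal path $\gamma=(x_0,\dots,x_m)$, let $\theta(\gamma)=\sum_i\theta(x_i,x_{i+1})$ and let $\ell(\gamma)$ be its length. If $x_m=x_0$, we call $\gamma$ a \emph{polygon} and $\theta(\gamma)$ its \emph{circulation}. For a submonotone $A$, we take $a(x)$ to be the element of least norm in $A(x)$. By Lemma \ref{lem:basic}, every selection gives the same $\theta$.

A \emph{blow-up} of $A$ at $\bar x$ is a graphical limit $G$ of operators $y\mapsto A(x_j+t_jy)$, where $x_j\to\bar x$ and $t_j\downarrow0$. Note that the centers $x_j$ may move. Every such sequence has a convergent subsequence \cite[Theorem 4.18]{RW}. If $A$ is submonotone, then $G$ is monotone and $\emptyset\ne G(y)\subset A(\bar x)$ for all $y\in\R^n$.

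\section{A criterion for splitting}\label{sec:criterion}

\subsection{From triangles to polygons}

Zero circulation passes from triangles to polygons by triangulation. Small circulation does not pass in this way, because the total perimeter of the triangles is not bounded by a multiple of the length of the polygon. We use monotonicity instead, and argue by induction on the dimension of the range.

We say that a Borel map $a:D\to\BB$ on a ball $D$ has \emph{type $(k,\delta)$} if
\begin{enumerate}[label={\rm({\bf A.\arabic*})},leftmargin=3.5em]
\item\label{A1} $\ip{a(x)-a(y)}{x-y}\ge-\delta\norm{x-y}$ for all $x,y\in D$;
\item\label{A2} $|\theta(T)|\le\delta\,\ell(T)$ for every triangle $T$ in $D$;
\item\label{A3} $a(D)$ lies within distance $\delta$ of an affine subspace of dimension $k$.
\end{enumerate}
For $k=n$ the last condition always holds.

\begin{proposition}\label{prop:key}
For $0\le k\le n$ and $\eps>0$ there is $\delta=\delta_k(\eps)\in\,]0,1]$ with the following property. If $\gamma$ is a polygon through $x_0$ of length at most $L$, and $a$ has type $(k,\delta)$ on $\BB_{L/\delta}(x_0)$, then $|\theta(\gamma)|\le\eps L$.
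\end{proposition}

\begin{proof}
For $k=0$ take $\delta=\min\{\eps,1\}$, since constants have no circulation. Let $k\ge1$, assume the claim for $k-1$, and put
\[
\eta=\delta_{k-1}(\eps/4),\quad \rho=\frac{\eta}{4k},\quad c=\frac{3\sqrt k}{\rho},\quad N=\Big(\frac3\rho\Big)^k,\quad \Lambda=2+\frac{10c}{\eta}.
\]
Choose $0<\delta\le\min\{\rho,1/\Lambda\}$ such that
\begin{equation}\label{eq:delta}
\delta\Lambda\big(4+N(2c+6)\big)\le\eps/4 .
\end{equation}
By scaling, let $L=1$. All points used below lie within $1+c/\eta\le1/\delta$ of $x_0$. Write the affine subspace in \ref{A3} as $q+V$, with $q\in U=V^\perp$. By \ref{A2}, the circulation of a quadrilateral is at most $2\delta$ times its length in absolute value.

\smallskip\noindent{\bf Step 1: fat and thin balls.}
Fix a $\rho$-net of $V\cap\BB$ with at most $N$ points. Call a ball $E$ \emph{fat} if
\[
p+\rho(V\cap\BB)\subset\overline{\conv}\,P_Va(E)
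\]
for some point $p$ of the net. We choose one such $p$ as the \emph{label} of $E$. Otherwise call $E$ \emph{thin}.

If $E$ is thin, then $\overline{\conv}\,P_Va(E)$ contains no ball of $V$ of radius $2\rho$. By John's ellipsoid theorem, this set lies within $2k\rho=\eta/2$ of a hyperplane of $V$. Thus $a$ has type $(k-1,\eta)$ on every thin ball. If $\BB_{1/\eta}(y)$ is thin for some $y\in\gamma$, the induction hypothesis finishes the proof. So we assume that all these balls are fat.

\smallskip\noindent{\bf Step 2: replacing arcs by chords.}
Fix $r_*=2^{-b}/\eta$, with the integer $b\ge0$ so large that $r_*$ times the number of vertices of $\gamma$ is at most $\eps/8$. For $y\in\gamma$, let $r(y)$ be the smallest of $r_*,2r_*,4r_*,\dots,1/\eta$ for which $\BB_{r(y)}(y)$ is fat.

Starting at $y_0=x_0$, cut $\gamma$ into consecutive arcs from $y_i$ to $y_{i+1}$, $0\le i<m$, of length $\eta r_i/4$, where $r_i=r(y_i)$. The last arc may be shorter, and it ends at $y_m=y_0$. Since $\eta r_i/4\le1/4$, we have
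\begin{equation}\label{eq:sumr}
\sum_{i<m}r_i\le5/\eta .
\end{equation}
The $i$-th arc and its chord form a polygon through $y_i$ of length at most $\eta r_i/2$. If $r_i>r_*$, then $\BB_{r_i/2}(y_i)$ is thin, and the induction hypothesis bounds its circulation by $\eps\eta r_i/8$. If $r_i=r_*$, its circulation is bounded by $r_*$, and is zero unless the arc has a vertex of $\gamma$ in its interior. Hence $\gamma'=(y_0,\dots,y_m)$ satisfies
\begin{equation}\label{eq:step2}
|\theta(\gamma)-\theta(\gamma')|\le5\eps/8+\eps/8=3\eps/4 .
\end{equation}

\smallskip\noindent{\bf Step 3: moving the vertices onto almost flat graphs.}
Write $i\sim j$ if $\BB_{r_i}(y_i)$ and $\BB_{r_j}(y_j)$ have the same label $p$. For such a pair, let $v=P_V(y_i-y_j)$ and $w=P_U(y_i-y_j)$. For $x$ in the first ball and $x'$ in the second, we have $\norm{x-x'-v-w}\le r_i+r_j$. So \ref{A1} and \ref{A3} give
\[
\ip{a(x)-a(x')}{v}\ge-\delta\norm v-3\delta\norm w-3(r_i+r_j).
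\]
This inequality passes to closed convex hulls. If $v\neq0$, we may therefore replace $a(x)$ by $p-\rho v/\norm v$ and $a(x')$ by $p+\rho v/\norm v$. As $\delta\le\rho$, we obtain
\begin{equation}\label{eq:cone}
\norm{P_V(y_i-y_j)}\le\tfrac3\rho\big(\delta\norm{P_U(y_i-y_j)}+r_i+r_j\big),\qquad i\sim j .
\end{equation}
Let $e_1,\dots,e_k$ be an orthonormal basis of $V$. Define $z_i$ by $P_Uz_i=P_Uy_i$ and the McShane-type formula
\[
\ip{z_i}{e_s}=\min_{j\sim i}\Big\{\ip{y_j}{e_s}+\tfrac3\rho\big(r_j+\delta\norm{P_U(y_i-y_j)}\big)\Big\}.
\]
The choice $j=i$ and \eqref{eq:cone} show that $|\ip{z_i-y_i}{e_s}|\le3r_i/\rho$. For a fixed label, the minimum is a $(3\delta/\rho)$-Lipschitz function of $P_Uy_i$. Consequently
\begin{equation}\label{eq:flat}
\norm{z_i-y_i}\le cr_i,\qquad \norm{P_V(z_i-z_j)}\le c\delta\norm{z_i-z_j}\quad\text{for }i\sim j .
\end{equation}
By \eqref{eq:sumr}, the polygon $\zeta=(z_0,\dots,z_m)$ has length at most $\Lambda$, and the quadrilaterals $y_iy_{i+1}z_{i+1}z_i$ have total length at most $2\Lambda$. Adding their circulations gives
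\begin{equation}\label{eq:step3}
|\theta(\gamma')-\theta(\zeta)|\le4\delta\Lambda .
\end{equation}

\smallskip\noindent{\bf Step 4: removing the labels one at a time.}
For $i\sim j$, \ref{A3} and \eqref{eq:flat} give
\[
|\theta(z_i,z_j)-\ip q{z_j-z_i}|\le(1+c)\delta\norm{z_i-z_j}.
\]
So a polygon whose vertices $z_i$ all have one label has circulation bounded by $(1+c)\delta$ times its length.

If several labels occur in $\zeta$, pick one. Consider a maximal cyclic run $z_s,\dots,z_t$ of vertices with that label, and let $\lambda$ be the length of $(z_{s-1},\dots,z_{t+1})$. Replacing the run by its chord changes the circulation by at most $2(1+c)\delta\lambda$. Replacing $(z_{s-1},z_s,z_t,z_{t+1})$ by its chord changes it by at most $4\delta\lambda$. The paths belonging to different runs share no edge. Thus we can remove the label at a cost of at most $(2c+6)\delta\Lambda$, without increasing the length.

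Repeating this until one label remains, we find $|\theta(\zeta)|\le N(2c+6)\delta\Lambda$. Together with \eqref{eq:delta}, \eqref{eq:step2} and \eqref{eq:step3}, this gives $|\theta(\gamma)|\le\eps$.
\end{proof}

\subsection{Asymptotic exactness}

\begin{theorem}[Local criterion]\label{thm:local}
Let $A$ be submonotone on $\Omega$ and let $\bar x\in\Omega$. The following are equivalent.
\begin{enumerate}
\item For each $\eps>0$, all triangles $T$ in some neighborhood of $\bar x$ satisfy $|\theta(T)|\le\eps\ell(T)$.
\item The same holds for all polygons.
\item For each $\eps>0$, there is a Lipschitz function $f$ on a neighborhood of $\bar x$ such that $d_H(A(x),\partial f(x))\le\eps$ there.
\item Every blow-up of $A$ at $\bar x$ is cyclically monotone.
\end{enumerate}
\end{theorem}

When these conditions hold, we call $A$ \emph{asymptotically exact} at $\bar x$.

\begin{proof}
(i)$\Rightarrow$(ii). Scale $A$ so that $\norm a\le1$ near $\bar x$. Let $\delta=\delta_n(\eps/6)$, and choose $r$ such that $a$ has type $(n,\delta)$ on $\BB_{3r/\delta}(\bar x)$. Let $\gamma$ be a polygon in $\BB_r(\bar x)$. If $\ell(\gamma)\le r$, Proposition \ref{prop:key} applies directly. Otherwise, cut $\gamma$ into at most $2\ell(\gamma)/r$ arcs of length at most $r$, and join their endpoints to $\bar x$. Each resulting polygon has length at most $3r$, so its circulation is bounded by $\eps r/2$. These circulations add up to $\theta(\gamma)$.

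(ii)$\Rightarrow$(iii). We adapt Rockafellar's antiderivative. On a small open ball centered at $\bar x$ where (ii) holds, let
\[
f(x)=\inf\{\theta(\gamma)+\eps\ell(\gamma):\ \gamma\text{ is a polygonal path in the ball from }\bar x\text{ to }x\}.
\]
Closing $\gamma$ by a segment shows that $f$ is finite. Extending $\gamma$ by a segment shows that $f(y)-f(x)\le\theta(x,y)+\eps\norm{y-x}$. So $f$ is Lipschitz. By upper semicontinuity of $A$, its Clarke derivative satisfies $f^\circ(x;h)\le\sigma_{A(x)}(h)+\eps\norm h$. Hence $\partial f\subset A+\eps\BB$, and Lemma \ref{lem:basic}(ii) applies.

(iii)$\Rightarrow$(ii). The derivative of $t\mapsto f(x+t(y-x))$ lies in $\ip{\partial f(x+t(y-x))}{y-x}$ for almost every $t$. Lemma \ref{lem:basic}(i) gives $|f(y)-f(x)-\theta(x,y)|\le\eps\norm{y-x}$. Now sum over the edges.

(ii)$\Rightarrow$(iv). Take a finite cycle $(y_i,u_i)$ in the graph of a blow-up. Choose $y_i^j\to y_i$ and $u_i^j\to u_i$ with $u_i^j\in A(x_i^j)$, where $x_i^j=x_j+t_jy_i^j$. Submonotonicity gives
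\[
\ip{u_i^j}{x_{i+1}^j-x_i^j}\le\theta(x_i^j,x_{i+1}^j)+o(t_j).
\]
Summing over $i$, dividing by $t_j$ and using (ii), we get $\sum_i\ip{u_i}{y_{i+1}-y_i}\le0$.

(iv)$\Rightarrow$(i). Suppose that triangles $T_j$ shrink to $\bar x$ and $|\theta(T_j)|>\eps t_j$, where $t_j=\ell(T_j)$. Let $x_j$ be a vertex of $T_j$. Along a subsequence, $(T_j-x_j)/t_j$ converges to a possibly degenerate triangle, and $A(x_j+t_j\,\cdot)$ converges to a blow-up $G$. By (iv) and \cite[Theorem 12.25]{RW}, $G\subset\partial g$ for a finite convex function $g$.

Let $[y_j,z_j]\to[y,z]$ be one of the rescaled sides. For $s\in[0,1]$, all cluster points of $a(x_j+t_j(y_j+s(z_j-y_j)))$ lie in $\partial g(y+s(z-y))$. Hence the inner product of this vector with $z_j-y_j$ converges to $\frac{d}{ds}g(y+s(z-y))$ for almost every $s$. By dominated convergence, the contribution of the side to $\theta(T_j)/t_j$ tends to $g(z)-g(y)$. The three limits add up to zero, a contradiction.
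\end{proof}

\subsection{The splitting theorem}

\begin{theorem}[Splitting]\label{thm:split}
A submonotone operator $A$ splits on $\Omega$ if and only if it is asymptotically exact at every point of $\Omega$. In that case
\begin{enumerate}
\item $f$ is lower-$C^1$ and is unique up to adding a $C^1$ function;
\item if $A$ is partly smooth at $\bar x$ relative to $\M$, then $f$ is $C^1$-partly smooth there relative to $\M$.
\end{enumerate}
\end{theorem}

\begin{remark}
The passage from approximate to exact splitting follows the classical proof that $H^\infty+C$ is closed; see \cite{Ru}.
\end{remark}

\begin{proof}
If \eqref{eq:split} holds, then $f+\ip{B(\bar x)}{\cdot}$ verifies Theorem \ref{thm:local}(iii).

For the converse, we first note how to glue local pairs $(f_i,B_i)$. Given a locally finite smooth partition of unity $(\chi_i)$ subordinate to their domains, put $f=\sum\chi_if_i$ and $B=\sum(\chi_iB_i-f_i\nabla\chi_i)$. Then $B$ is continuous and
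\begin{equation}\label{eq:glue}
\nabla f+B=\sum\nolimits_i\chi_i(\nabla f_i+B_i)\quad\text{a.e.}
\end{equation}
Since $A$ is single-valued almost everywhere, Theorem \ref{thm:local}(iii) and \eqref{eq:glue} give locally Lipschitz $F_j$ and continuous $H_j$ on $\Omega$ with $\norm{\nabla F_j+H_j-a}_\infty\le2^{-j}$. The differences $g_j=F_{j+1}-F_j$ and $h_j=H_{j+1}-H_j$ satisfy $\norm{\nabla g_j+h_j}_\infty\le2^{1-j}$.

Fix an open ball $D$ with closure in $\Omega$. As $h_j$ is continuous, a sufficiently fine mollification $\tilde g_j$ of $g_j$ satisfies $\norm{\nabla\tilde g_j+h_j}\le2^{2-j}$ on $D$. Then $g_j-\tilde g_j$ is $2^{3-j}$-Lipschitz on $D$. Add a constant to $\tilde g_j$ so that this difference vanishes at the center. The series
\[
f_D=F_1+\sum\nolimits_j(g_j-\tilde g_j),\qquad B_D=H_1+\sum\nolimits_j(\nabla\tilde g_j+h_j)
\]
converge in the Lipschitz norm and the uniform norm respectively, and $\nabla f_D+B_D=a$ almost everywhere on $D$. Gluing again gives $\nabla f+B=a$ almost everywhere on $\Omega$.

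The set $\partial f(x)$ is the convex hull of limits of gradients taken outside any given null set \cite[Theorem 2.5.1]{Cl}. Hence $\partial f\subset A-B$. Since $A-B$ is submonotone, Lemma \ref{lem:basic}(ii) gives equality.

(i) The function $f$ is lower-$C^1$ by Spingarn's theorem. The difference of two such functions is locally Lipschitz and its gradient agrees almost everywhere with a continuous map, so it is $C^1$.

(ii) Sharpness and continuity pass from $A$ to $\partial f=A-B$. For $x\in\M$ near $\bar x$ and $h\in T_\M(x)$, Clarke regularity gives $f'(x;h)=\ip{P_{T_\M(x)}A(x)-B(x)}{h}$. As $f$ is locally Lipschitz, its composition with a $C^1$ parametrization of $\M$ therefore has continuous partial derivatives.
\end{proof}

\section{Splitting of partly smooth operators}\label{sec:ps}

\subsection{A family of variational inequalities}

Our counterexamples come from solution maps of affine variational inequalities. Let $K$ be nonempty, compact and convex, let $W$ be a skew matrix, and let $\varrho:\R^n\to[0,\infty[$ be $L$-Lipschitz. Define
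\begin{equation}\label{eq:S}
S(x)=\big\{p\in K:\ x-\varrho(x)^2(p+Wp)\in N_K(p)\big\}.
\end{equation}

\begin{lemma}\label{lem:S}
The operator $S$ is single-valued and continuous where $\varrho>0$, and $S(x)=K_x$ where $\varrho(x)=0$. If $\kappa=\max_{p\in K}\norm{p+Wp}$ and $\lambda\ge\kappa^2L^2$, then $S+\lambda\Id$ is maximally monotone.
\end{lemma}

\begin{proof}
Where $\varrho>0$, $S(x)$ is the value at $x/\varrho(x)^2$ of the resolvent of the maximally monotone operator $W+N_K$. The case $\varrho(x)=0$ is immediate. The graph is closed and the range is bounded, so $S$ is upper semicontinuous with nonempty compact convex values.

Let $p\in S(x)$, $p'\in S(x')$, $\tau=\varrho(x)^2$ and $\tau'=\varrho(x')^2$. Monotonicity of $N_K$ and skewness of $W$ give
\[
\ip{x-x'}{p-p'}\ge\ip{(\Id+W)(\tau p-\tau'p')}{p-p'}\ge\tfrac{\tau+\tau'}2\norm{p-p'}^2-\kappa|\tau-\tau'|\norm{p-p'}.
\]
The right side is zero if $\tau=\tau'=0$. Otherwise it is at least
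\[
-\frac{\kappa^2(\tau-\tau')^2}{2(\tau+\tau')}\ge-\kappa^2\big(\varrho(x)-\varrho(x')\big)^2\ge-\lambda\norm{x-x'}^2.\qedhere
\]
\end{proof}

\subsection{The faces of $A(\bar x)$}

\begin{theorem}\label{thm:faces}
Let $K\subset\R^n$ be nonempty, compact and convex, and consider the submonotone operators $A$ with $A(\bar x)=K$.
\begin{enumerate}
\item All those that are partly smooth at $\bar x$ are asymptotically exact at $\bar x$ if and only if every proper face of $K$ has dimension at most one.
\item All of them are asymptotically exact at $\bar x$ if and only if $\dim K_h\le1$ for every $h\ne0$.
\end{enumerate}
When the condition on $K$ fails, there is a maximally monotone counterexample with domain $\R^n$. In case {\rm(i)} it can be chosen partly smooth at every point, relative to affine manifolds.
\end{theorem}

\begin{remark}
The difference between the two parts is the contribution of partial smoothness. For instance, a flat disc in $\R^3$ satisfies the condition in (i) and fails the one in (ii).
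\end{remark}

\begin{proof}
{\bf Sufficiency.} Let $\M$ be the manifold in case (i), and let $\M=\{\bar x\}$ in case (ii). Let $G$ be a blow-up along $(x_j,t_j)$. For large $j$, let $m_j$ be a point of $\M$ nearest to $x_j$, so that $m_j\to\bar x$. By continuity along $\M$, each $p\in K$ is a limit of points $p_j\in A(m_j)$. Each $u\in G(y)$ belongs to $K$ and is a limit of points $u_j\in A(x_j+t_jy_j)$ with $y_j\to y$. Submonotonicity gives
\begin{equation}\label{eq:compare}
\ip{u_j-p_j}{x_j-m_j+t_jy_j}\ge-o(1)\norm{x_j-m_j+t_jy_j}.
\end{equation}
After passing to a subsequence, one of two cases occurs.

In the first case, $(m_j-x_j)/t_j\to y_0$. Dividing \eqref{eq:compare} by $t_j$ gives $\ip{u-p}{y-y_0}\ge0$ for all $p\in K$. So $G(y)\subset\partial\sigma_K(y-y_0)$, and $G$ is cyclically monotone.

In the second case, $\norm{x_j-m_j}/t_j\to\infty$ and $(x_j-m_j)/\norm{x_j-m_j}\to h$. Dividing \eqref{eq:compare} by $\norm{x_j-m_j}$ shows that the range of $G$ lies in $K_h$. In case (i), $h\in N_\M(\bar x)=\Lin K$, so $K_h$ is a proper face. Under either hypothesis, therefore, $K_h$ lies in a line $q+\R e$. The set $\{(\ip ey,s):q+se\in G(y)\}$ is monotone in $\R\times\R$, hence cyclically monotone, and so is $G$. Theorem \ref{thm:local} now applies.

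\smallskip\noindent{\bf Necessity.} Put $V=\Lin K$ in case (i) and $V=\R^n$ in case (ii). Every proper face lies in a proper exposed face. So if the condition fails, there is a unit vector $h\in V$ with $\dim K_h\ge2$. After translations, $\bar x=0$ and $0\in\ri K_h$. Choose a plane $\Pi\subset\Lin K_h$ and $c>0$ with $\Pi\cap c\BB\subset K_h$. Note that $h\perp\Pi$.

Let $W$ be a rotation by $\pi/2$ on $\Pi$ and zero on $\Pi^\perp$, and let $\varrho(x)=\norm{P_Vx}$. Take $A=S+\lambda\Id$ as in Lemma \ref{lem:S}. Then $A(x)=K+\lambda x$ on $V^\perp$, and $A$ is single-valued and continuous elsewhere. In case (i), it is thus partly smooth at every point, relative to $V^\perp$ or to $\R^n$.

For $s>0$ and $w\in\Pi\cap c\BB$, we have
\begin{equation}\label{eq:twist}
S(sh+s^2w)=\frac{w-Ww}{2(1+s^2\norm w^2)} .
\end{equation}
Indeed, the right side is a point $p\in K_h$, and for $x=sh+s^2w$ we get $x-\varrho(x)^2(p+Wp)=sh\in N_K(p)$. Fix a triangle $T\subset\Pi\cap c\BB$ enclosing an area $\alpha>0$. The term $\lambda\Id$ has no circulation. By \eqref{eq:twist} and Green's theorem,
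\[
\frac{|\theta(sh+s^2T)|}{\ell(sh+s^2T)}\longrightarrow\frac{\alpha}{\ell(T)}>0\qquad(s\downarrow0).
\]
So $A$ is not asymptotically exact at $0$.
\end{proof}

Combining Theorems \ref{thm:split} and \ref{thm:faces} gives the positive half of the answer.

\begin{corollary}
Let $A$ be submonotone on $\Omega$. Suppose that at each $x\in\Omega$, either $\dim A(x)\le1$ or $A$ is partly smooth relative to a manifold of codimension two. Then $A=\partial f+B$ on $\Omega$, where $B$ is continuous and $f$ is $C^1$-partly smooth wherever $A$ is partly smooth.
\end{corollary}

\begin{example}[Codimension three]
Let $K=[-1,1]^3$, the subdifferential of the $\ell_1$-norm at the origin, and let
\[
A(x)=5x+\big\{p\in K:\ x-\norm x^2(p_1-p_2,\ p_1+p_2,\ p_3)\in N_K(p)\big\}.
\]
This operator is semialgebraic, and it is maximally monotone by Lemma \ref{lem:S}. It equals $K$ at the origin and is single-valued elsewhere, so it is partly smooth at every point. For small $s>0$ and $w\in\R^2$, the solution $p$ at $x=(s^2w,s)$ has $p_3=1$, and its first two components are given by \eqref{eq:twist} with $W=J$. Hence $A$ splits on no neighborhood of the origin.
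\end{example}

\begin{remark}
The obstruction sits among the degenerate dual vectors, that is, on the relative boundary of $A(\bar x)$. In the example, a solution $p$ in the interior of $K$ forces $x=0$ when $x$ is small. So near $(0,\bar u)$ with $\bar u\in\ri K$, the graph of $A$ coincides with that of $N_{\{0\}}$. The obstruction cannot be seen by localizing at a nondegenerate point of the graph.
\end{remark}

\subsection{Piecewise continuous operators}

Large faces cause no difficulty for operators with finitely many continuous pieces. We use the theorem of Saks and Yu \cite{SY} (see also \cite{AK}): a monotone map with finite range on a convex set is cyclically monotone.

\begin{proposition}\label{prop:pieces}
Let $A$ be submonotone. Suppose there are continuous maps $b_1,\dots,b_m$ such that, for each $x$ near $\bar x$, the set $A(x)$ contains some $b_i(x)$. Then $A$ is asymptotically exact at $\bar x$.
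\end{proposition}

\begin{proof}
Every blow-up $G$ has a selection $b$ on $\R^n$ with values in $\{b_1(\bar x),\dots,b_m(\bar x)\}$. By the Saks--Yu theorem, $b$ is a selection of $\partial g$ for a finite convex function $g$. For $u\in G(y)$, $h\in\R^n$ and $t>0$, monotonicity gives $\ip uh\le\ip{b(y+th)}h$. Letting $t\downarrow0$ gives $\ip uh\le\sigma_{\partial g(y)}(h)$. Hence $G\subset\partial g$.
\end{proof}

\section{Convexity of the potential}\label{sec:convex}

When $A$ is monotone, one would like $f$ to be convex. Both results of this section rest on the following consequence of the area formula; compare the treatment of Jacobians of monotone maps in \cite{AA}. We write $\curl b=\partial_1b_2-\partial_2b_1$, in the sense of distributions, and $\osc=\sup-\inf$.

\begin{lemma}\label{lem:area}
Let $b$ be a bounded monotone Borel map on a bounded open convex set $D\subset\R^2$. Then $\curl b\in L^2(D)$ and
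\[
\int_D(\curl b)^2\le4\,\osc_D(b_1)\osc_D(b_2).
\]
\end{lemma}

\begin{proof}
By mollifying and exhausting $D$, we may assume that $b$ is smooth. For $\eps>0$, the map $b+\eps\Id$ is injective. Its Jacobian is the determinant of the symmetric part of its derivative, which is nonnegative, plus $(\curl b)^2/4$. Its image lies in a rectangle with sides $\osc_D(b_i)+O(\eps)$. Integrate the Jacobian and let $\eps\downarrow0$.
\end{proof}

\subsection{The plane}

Bourgain and Brezis \cite{BB} showed by duality that planar $L^2$ functions are locally curls of continuous fields. We show that the field can be chosen monotone. The dual inequality \eqref{eq:dual} is a nonsymmetric relative of Serre's inequality for positive symmetric tensors \cite{Se}.

\begin{proposition}\label{prop:curl}
Every $\omega\in L^2(\R^2)$ is the curl of a continuous monotone map $C:\R^2\to\R^2$ with $\norm C_\infty\le2\norm\omega_{L^2}$.
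\end{proposition}

\begin{proof}
Let $\mathcal P$ be the convex cone of smooth compactly supported matrix fields $P$ with $P+P^\top\succeq0$. Put $\eta_P=(P_{21}-P_{12})/2$ and $\dive P=(\mu_1,\mu_2)$, where $\mu_i=\partial_1P_{i1}+\partial_2P_{i2}$. We claim that
\begin{equation}\label{eq:dual}
\norm{\eta_P}_{L^2}\le\norm{\dive P}_{L^1}.
\end{equation}
Consider the nonnegative continuous functions
\[
\alpha(x)=\int_\R|\mu_1(s,x_2)|\,ds-\int_{-\infty}^{x_1}\mu_1(s,x_2)\,ds,\qquad
\beta(x)=\int_\R|\mu_2(x_1,s)|\,ds-\int_{-\infty}^{x_2}\mu_2(x_1,s)\,ds .
\]
Since $\partial_1\alpha=-\mu_1$ and $\partial_2\beta=-\mu_2$, there is a $C^1$ map $b$ with
\[
\nabla b_1=(P_{22}+\beta,\,-P_{21}),\qquad \nabla b_2=(-P_{12},\,P_{11}+\alpha).
\]
This map is monotone and $\curl b=2\eta_P$. Take an open square $D$, parallel to the axes, that contains the support of $P$. The function $b_2$ is nondecreasing in $x_2$, is constant on each horizontal side, and increases by $\norm{\mu_1}_{L^1}$ along the left side. So $\osc_D(b_2)=\norm{\mu_1}_{L^1}$, and likewise $\osc_D(b_1)=\norm{\mu_2}_{L^1}$. Lemma \ref{lem:area} gives \eqref{eq:dual}.

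On $L^1(\R^2;\R^2)$, define the sublinear functional
\[
\Phi(\mu)=\inf_{P\in\mathcal P}\Big\{\norm\omega_{L^2}\norm{\mu-\dive P}_{L^1}-\int\omega\,\eta_P\Big\}.
\]
By \eqref{eq:dual}, $|\Phi(\mu)|\le\norm\omega_{L^2}\norm\mu_{L^1}$. The Hahn--Banach theorem gives a linear functional below $\Phi$. It is represented by a field $v$ with $\norm v_\infty\le\norm\omega_{L^2}$ and
\[
-\int\ip v{\dive P}\ge\int\omega\,\eta_P,\qquad P\in\mathcal P .
\]
Skew fields $\pm P$ give $\curl v=\omega$. Symmetric fields give $Dv+Dv^\top\succeq0$ in the sense of distributions.

A sufficiently fine mollification $C_0$ of $v$ is therefore smooth and monotone, with $\norm{C_0}_\infty\le\norm\omega_{L^2}$ and $\norm{\omega-\curl C_0}_{L^2}\le\frac12\norm\omega_{L^2}$. Repeat the construction with the residual to obtain $C_1,C_2,\dots$. The series $C=\sum_jC_j$ converges uniformly and has the required properties.
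\end{proof}

\begin{theorem}\label{thm:plane}
Let $A$ be maximally monotone on $\R^2$, and let $D$ be a bounded open convex set whose closure lies in the interior of the domain of $A$. Then $A=\partial f-C$ on $D$, where $f$ is convex and $C$ is continuous and monotone.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:area}, $\curl a\in L^2(D)$. Proposition \ref{prop:curl} gives a continuous monotone $C$ with $\curl(a+C)=0$ on $D$. So $a+C=\nabla f$ almost everywhere, for a Lipschitz function $f$. As in the proof of Theorem \ref{thm:split}, it follows that $\partial f=A+C$. This operator is monotone, so $f$ is convex.
\end{proof}

\subsection{Convexity fails in dimension three}

\begin{theorem}\label{thm:nonconvex}
There is a maximally monotone operator on $\R^3$, partly smooth at the origin, that splits on $\R^3$ but has no splitting near the origin in which $f+\frac r2\norm\cdot^2$ is convex for some $r\ge0$.
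\end{theorem}

\begin{remark}
The construction uses the velocity field of the ``rotating squares'' mechanism \cite{GE}. This field expands the plane entirely through its jumps, while the squares rotate in alternating directions.
\end{remark}

\begin{proof}
{\bf Rotating squares.} For $\nu\in\mathbb Z^2$, let $Q_\nu$ be the closed unit square centered at $\nu$, and put
\[
R_\nu(w)=\nu+(-1)^{\nu_1+\nu_2}J(w-\nu),\qquad R(w)=\conv\{R_\nu(w):w\in Q_\nu\}.
\]
The operator $R$ is upper semicontinuous and $R(w)\subset w+\BB$. On the common edge of adjacent squares $Q_\nu$ and $Q_{\nu+e}$, we have
\[
R_{\nu+e}(w)-R_\nu(w)=e\pm J(2w-2\nu-e).
\]
Here $2w-2\nu-e$ is orthogonal to $e$ and has norm at most one, so the jump is a nonnegative multiple of $e$. Along a segment that avoids the corners and crosses edges transversally, the component of $R$ in the direction of the segment is thus constant in each square and does not decrease at the edges. By approximation, $R$ is monotone.

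\smallskip\noindent{\bf The operator.} Choose $\phi$ smooth and positive on $]0,\infty[$, with $\phi(s/4)=\phi(s)/4$ and $\phi=1$ on $[3/4,5/4]$. With $\phi(0)=0$, it is Lipschitz. Let $S$ be given by \eqref{eq:S} with $K=[-1,1]^3$, $W=0$ and $\varrho(x)=\phi(\norm x)$.

For $j\ge1$, let $s_j=4^{-j}$ and $t_j=s_j^2$, and let $D_j$ be the open ball with center $s_je_3$ and radius $t_j$. These balls are disjoint. For $x=(w,z)\in D_j$, we have $\varrho(x)=s_j$ and $S(x)=(w/t_j,1)$. The operator
\[
S_j(x)=t_jR(w/t_j^2)\times\{1\}
\]
is monotone, and $S_j\subset S+t_j\BB$ on $D_j$. Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in the open unit ball and equal to $1$ on $\frac12\BB$. Put $\chi_j(x)=\chi((x-s_je_3)/t_j)$, and define
\[
A=\lambda\Id+(1-\chi_j)S+\chi_jS_j\ \text{ on }D_j,\qquad A=\lambda\Id+S\ \text{ elsewhere}.
\]
Then $A$ is upper semicontinuous with nonempty compact convex values, and $d_H(A(x),S(x))\to0$ as $x\to0$. Since $A(0)=K$, it is partly smooth at $0$ relative to $\{0\}$.

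Take $\lambda$ as in Lemma \ref{lem:S} and at least $\mathrm{Lip}(\chi)$. On $D_j$, both $S$ and $S_j$ are monotone, they differ by at most $t_j$, and $\mathrm{Lip}(\chi_j)=\mathrm{Lip}(\chi)/t_j$. So $A$ is monotone on $D_j$. It is therefore monotone near every nonzero point, and hence along every segment that avoids $0$. For $x\ne0$, $u\in A(x)$ and $p\in K$, comparing $u$ with $A(sx)$ gives
\[
\ip{u-p}x\ge\liminf_{s\downarrow0}\ip{S(sx)+\lambda sx-p}{x}\ge0,
\]
where the last inequality comes from Lemma \ref{lem:S}. This covers the segments through $0$. So $A$ is maximally monotone.

\smallskip\noindent{\bf The operator splits.} Away from the origin, Proposition \ref{prop:pieces} applies. At the origin, consider
\[
f_0(x)=\max_{p\in K}\big\{\ip px-\tfrac12\varrho(x)^2\norm p^2\big\}.
\]
The set of maximizers is $S(x)$, and $\varrho^2$ is $C^1$ with zero gradient at $0$. By \cite[Theorem 10.31]{RW},
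\[
\partial f_0(x)=\conv\big\{p-\tfrac12\norm p^2\nabla(\varrho^2)(x):p\in S(x)\big\}.
\]
Hence $d_H(A(x),\partial f_0(x))$ vanishes at $0$ and tends to zero as $x\to0$. By Theorems \ref{thm:local} and \ref{thm:split}, $A$ splits on $\R^3$.

\smallskip\noindent{\bf No splitting is convex.} Suppose $A=\partial f+B$ near $0$, with $B$ continuous and $f+\frac r2\norm\cdot^2$ convex. Replacing $B$ by $B-r\Id$, we may assume that $f$ is convex. Let $\Delta\subset\R^2$ be the open disc of radius $1/2$ about the origin. For $w\in\Delta$ and large $j$, let $b^j(w)$ consist of the first two components of $\lambda x-B(x)$ at $x=(t_jw,s_j)$. The convex function $f_j(w)=f(t_jw,s_j)/t_j$ satisfies
\[
\partial f_j(w)=t_jR(w/t_j)+b^j(w).
\]
Inside each square $t_jQ_\nu$, the first term on the right is affine with skew derivative $\pm J$. So $b^j$ is monotone there and $\curl b^j=\mp2$. Being continuous, $b^j$ is monotone on all of $\Delta$. Lemma \ref{lem:area} gives
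\[
\pi=\int_\Delta(\curl b^j)^2\le4\,\osc_\Delta(b^j_1)\osc_\Delta(b^j_2).
\]
The right side tends to zero because $B$ is continuous at $0$. This is a contradiction.
\end{proof}

\section{Conclusion}

A partly smooth monotone operator need not be a continuous perturbation of a subdifferential. The only obstruction is circulation around small triangles. Under partial smoothness, it can occur exactly when $A(\bar x)$ has a proper face of dimension at least two. Convexity of the potential is a separate matter: it is always attainable locally in the plane, and can fail in $\R^3$.

Two questions remain open. Our results concern interior points of the domain, as does Definition \ref{def:ps}, and we have not treated unbounded values such as normal cones. We also do not know whether $f$ can be chosen convex for a monotone operator on $\R^n$, $n\ge3$, that is partly smooth everywhere with codimension at most two.

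\end{document}
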